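# Nonlinear P-matrix Complementarity Problems and Unique End of Potential Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complementarity problem on the unit cube for maps whose Jacobian is promised to be a P-matrix at every point. For polynomial maps of any fixed degree at least seven, given by their coefficients, we show that finding an $\varepsilon$-solution (with $\varepsilon$ in binary) is complete for the class PromiseUEOPL. For smooth maps in dimension $N$ given by an oracle, with $\varepsilon=2^{-\mathrm{poly}(N)}$, we show that $\Omega(2^N/N)$ queries are necessary, even with randomization. Both hardness results hold for totally positive Jacobians. The affine case, which contains the P-matrix linear complementarity problem, remains open.

## 1 Introduction

A square matrix is a *P-matrix* if all its principal minors are positive. We call a continuously differentiable map $F:[0,1]^N\to\mathbb R^N$ a *P-map* if its Jacobian $F'(z)$ is a P-matrix for every $z$. The complementarity problem for $F$ asks for $z\in[0,1]^N$ such that, for all $i$,

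$$z_i>0\ \Rightarrow\ F_i(z)\le 0,\qquad\qquad z_i<1\ \Rightarrow\ F_i(z)\ge 0. \tag{1}$$

For a P-map, this problem has exactly one solution [1, 2]. The affine case contains the P-matrix linear complementarity problem (P-LCP), after scaling by a bound on the solution.

**Previous work.** Gärtner and Rüst [3] reduced simple stochastic games to the generalized P-LCP. They asked which P-matrices come from games, and whether special properties of these matrices permit a polynomial algorithm. Behind this lies a more basic question: is the P-property itself a reason for tractability?

On the side of games, another property has turned out to be sufficient, namely contraction in the maximum norm. Fixed points of such contractions can be approximated with polynomially many queries [4] and in quasipolynomial time [5]. A polynomial-time algorithm, which also solves simple stochastic games, has been announced by OpenAI; see the account in [6]. Polynomial-time algorithms have also been given for every fixed finite $\ell_p$ norm [7, 8]. All these methods apply to nonlinear maps, which they use only as black boxes.

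On the side of P-matrices, much less is known. Interior point methods depend polynomially on the *handicap* of the matrix, which can be exponential [9]. Megiddo [10] showed that P-LCP is not NP-hard unless NP = co-NP. Fearnley, Gordon, Mehta and Savani [11] placed it in their class UEOPL (unique end of potential line), and raised the question of its completeness. The complete problems that they found have Boolean circuits as their input.

Exponential query bounds are known for Brouwer fixed points [12] and for continuous local search [13], where no P-property is required. For unique sink orientations, the combinatorial abstraction of P-LCP, Schurr and Szabó proved an almost quadratic deterministic bound [14].

**Our contribution.** We show that the P-property alone does not give an efficient black-box algorithm, and we determine the complexity of (1) for polynomial P-maps of fixed degree at least seven. Throughout, the P-property is a promise, and the required precision may be exponentially small.

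- Given an oracle for $F$ and $F'$, approximating the solution of (1) takes $\Omega(2^N/N)$ queries (Theorem 1). This is unconditional, and it separates P-maps from the contractions above.
- For every fixed $r\ge7$, the problem for polynomials of degree at most $r$ is PromiseUEOPL-complete (Theorem 2). Its input is a list of coefficients and contains no circuit.

To our knowledge, these are the first superpolynomial query bound for P-maps and the first complete problem for PromiseUEOPL without a circuit in its input.

The hardness proof has three steps. We first encode an exponentially long line into a map for which *one nested sequence* of principal minors is positive everywhere. We then find linear changes of coordinates that make *all* minors positive, at all points simultaneously. Finally, we turn the gates of a circuit into variables without losing the nested minors.

The recursive halving of the line in the first step follows the hardness proof for one-permutation discrete contraction in [11], and is related to Bennett's pebbling [15]. Isolating nested minors by a rapidly growing diagonal matrix is an idea of Fisher and Fuller [16].

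**Matrix classes and algorithms.** The Jacobians that we construct are *totally positive*, meaning that all their minors are positive. The hardness thus occurs within a small classical subclass of the P-matrices. In contrast, a discounted game gives Jacobians of the form $I-\gamma P$ with $P$ stochastic, and their row dominance is what the contraction algorithms exploit.

We do not prove hardness of P-LCP, or a lower bound for unique sink orientations. Theorem 1 does show that a polynomial algorithm for P-LCP cannot be obtained by specializing a black-box method for all P-maps, as happened for games and contractions. Degrees one to six are left open.

## 2 P-maps and Verifiable Lines

Unless marked otherwise, $\|\cdot\|$ is the maximum norm or the matrix norm that it induces. We use the following theorem of Gale and Nikaidô, in the form given by Moré and Rheinboldt.

**Fact 1** ([1, 2]). *Let $F$ be continuously differentiable on a box, with a P-matrix as its Jacobian at every point. For any $z\ne z'$ in the box, there is an $i$ with $(z_i-z_i')(F_i(z)-F_i(z'))>0$.*

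In particular, $F$ is injective and (1) has at most one solution. Let $\Pi$ be the coordinatewise projection onto $[0,1]^N$. A point $z$ of the cube is an *$\varepsilon$-solution* if
$$\|z-\Pi(z-F(z))\|\le\varepsilon .$$
The $0$-solutions are the solutions of (1), and one exists by Brouwer's theorem.

**Definition 1.**

(i) The input of P-NCP$_r$ is a polynomial map $F$ of degree at most $r$, given by its rational coefficients, and a rational $\varepsilon>0$, all in binary. It is promised that $F$ is a P-map. The task is to find an $\varepsilon$-solution.

(ii) The input of LINE is a string $v_0\in\{0,1\}^b$ and Boolean circuits $W,S$, each reading a $d$-bit index and a $b$-bit string. Put $T=2^d-1$. It is promised that there are *labels* $v_1,\dots,v_T$ such that $W(i,v)=1$ exactly if $v=v_i$, and $S(i,v_i)=v_{i+1}$ for $i<T$. The task is to find $v_T$.

Up to padding, LINE is the problem Sink-of-Verifiable-Line [17]. PromiseUEOPL consists of the promise problems that reduce in polynomial time to the promise version of UniqueEOPL [11]. The next lemma is essentially contained in that paper.

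**Lemma 1.** LINE *is PromiseUEOPL-complete.*

*Proof.* Taking the pairs $(i,v_i)$ as vertices and $i$ as potential makes LINE a special case of the promise version of UniqueForwardEOPL. That problem has a promise-preserving reduction to UniqueEOPL [11].

Conversely, an instance of UniqueEOPL consists of circuits $\mathrm{succ}$, $\mathrm{pred}$ and $\mathrm{pot}$, with $\mathrm{pred}(0)=0\ne\mathrm{succ}(0)$ and $\mathrm{pot}(0)=0$. It asks for a $v$ with $\mathrm{pred}(\mathrm{succ}(v))\ne v$. Call $v$ *regular* if $\mathrm{succ}(v)\neq v$ and $\mathrm{pred}(\mathrm{succ}(v))=v$. We may assume that $0$ is regular.

The promise implies that the potential increases strictly from a regular vertex to its successor, and that $\mathrm{succ}(\mathrm{pred}(v))=v$ for $v\ne0$. So the regular vertices form a single path from $0$, and the successor of the last one is a solution.

Let $T$ bound the potentials, and let $v_i$ be the last regular vertex of potential at most $i$. We can recognize $v_i$, and compute $v_{i+1}$ from it, by inspecting the vertex and its successor. □

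## 3 Reduction to P-matrix Complementarity

A quantity is *moderate* if its absolute value has an explicit bound $2^{\mathrm{poly}}$, where the polynomial is in the input length. The intermediate objects of our reduction are the following maps.

**Definition 2.** A continuously differentiable map $H:\mathbb R^N\to\mathbb R^N$ is *$\Lambda$-layered* if at every point $t$ we have $H'(t)=U\Delta L$, where $U$ is unit upper triangular, $L$ is unit lower triangular, $\Delta$ is diagonal, and
$$|L_{ij}|\le\Lambda,\qquad \Delta_{ii}\ge1/\Lambda,\qquad |U_{ij}|,\ \Delta_{ii}\le\Lambda(1+\|t\|)^6 .$$

A matrix has a factorization $U\Delta L$ with positive $\Delta$ exactly if its *trailing* minors are positive. These are the principal minors on the index sets $\{k,\dots,N\}$. Each nonzero entry of the factors is then a minor divided by a trailing minor.

### 3.1 A layered map for a line

In this subsection, labels may be any vectors in $\{0,\dots,R\}^b$. Fix a smooth function $B:\mathbb R\to[0,1]$ with
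$$B(t)=1\ \text{ for }|t|\le1,\qquad B(t)=0\ \text{ for }|t|\ge2 .$$

Our map has $n=db$ variables, grouped into *registers* $x^1,\dots,x^d\in\mathbb R^b$. Register 1 is responsible for the middle label of the line. The later registers work on the second half of the line if register 1 holds that label, and on the first half otherwise.

Formally, put $Z=2^{d+1}$ and $p_0=0$. For $k=1,\dots,d$, define
$$i_k=p_{k-1}+2^{d-k},\qquad s_k=Z\prod_{\ell=1}^b B\big(8(x^k_\ell-v_{i_k,\ell})\big),\qquad p_k=p_{k-1}+\beta_k2^{d-k},$$
where $\beta_k=1$ if $s_k>1$, and $\beta_k=0$ otherwise.

The *score* $s_k$ equals $Z$ if $\|x^k-v_{i_k}\|\le1/8$. It is positive only if this distance is less than $1/4$, and then rounding $x^k$ gives $v_{i_k}$. In particular, $v_{p_d}$ is the rounded content of the last register with $\beta_k=1$, or $v_0$ if there is none.

The indices jump when a score passes 1, and we need to hide these jumps. Put $M_k=2^{d+1-k}$ and, for $s\ge0$,
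$$\psi_k(s)=B(2M_ks)+1-B(s/M_k)\ \in[0,1].$$
This function vanishes on $[1/M_k,M_k]\supseteq[1/2,2]$. It equals 1 for $s\le1/(2M_k)$ and for $s\ge2M_k$, so in particular at $s=Z$. For $k=d,\dots,1$, define
$$w_k=\prod_{j<k}\psi_k(s_j),\qquad \lambda_k=\prod_{j>k}\prod_{\ell=1}^b B(4M_kG^j_\ell),\qquad G^k=x^k-\lambda_kw_k\,v_{i_k}. \tag{2}$$
Let $G=(G^1,\dots,G^d)$. The factor $\lambda_k$ is a lock: register $k$ is told its label only when the equations of all later registers are almost satisfied.

**Lemma 2.** *The map $G$ is smooth, and $G'=UL$ with unit upper and lower triangular factors. Their entries have a bound whose logarithm is polynomial in $d$, $b$, $\log R$ and $\log\sup|B'|$. In particular, all trailing minors of $G'$ equal 1.*

*Proof.* Both $w_k$ and $\tau_k=w_kv_{i_k}$ depend only on $x^1,\dots,x^{k-1}$. Consider any point. If no $j<k$ has $s_j=1$, then $i_1,\dots,i_k$ are locally constant, and $w_k,\tau_k$ are smooth there. Otherwise, take the first such $j$. Then $s_j$ is smooth near the point, so $\psi_k(s_j)$, $w_k$ and $\tau_k$ vanish in a neighborhood.

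The lock $\lambda_k$ is a smooth function of $G^{k+1},\dots,G^d$. Hence $G$ is smooth. Differentiating $G^k+\lambda_k\tau_k=x^k$ gives
$$(I+Y)\,G'=I-X .$$
Here $Y$ comes from the derivatives of the locks and is strictly upper triangular, while $X$ comes from those of the $\tau_k$ and is strictly lower triangular. Both have entries $O(4^dR\sup|B'|^2)$. Take $U=(I+Y)^{-1}$ and $L=I-X$. □

Formula (2) refers to labels that may be unknown. Part (ii) of the next lemma shows that they are available whenever they are needed.

**Lemma 3.**

*(i) $G$ has a zero in $[0,R]^n$. If $\|G(x)\|\le2^{-d-2}$, then $\|x^d-v_T\|\le1/8$.*

*(ii) If $\lambda_kw_k>0$ and $s_k\le1/M_k$, then $s_j=Z$ for all $j>k$, and $i_k=p_d+1$.*

*Proof.* (i) The point with $x^k=v_{2^d-2^{d-k}}$ for all $k$ is a zero. If $\|G(x)\|\le2^{-d-2}$, all locks equal 1. Induction on $k$ then gives $w_k=1$, $\|x^k-v_{i_k}\|\le1/8$ and $s_k=Z$. Therefore $i_d=T$.

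(ii) Let $j>k$, so that $M_k\ge2M_j\ge4$. Since $\lambda_k>0$, all of $G^{k+1},\dots,G^d$ have norm less than $1/(2M_k)$. This implies $\lambda_j=1$ and $\|G^j\|\le1/8$.

Each of $s_1,\dots,s_k$ is at most $1/M_k$ or larger than $M_k$, so $\psi_j$ equals 1 on these scores. Induction on $j$ now gives $w_j=1$ and $s_j=Z$. Thus $\beta_k=0$ and all later $\beta_j$ are 1, which means that $p_d=p_{k-1}+2^{d-k}-1$. □

### 3.2 From trailing minors to all minors

Let $o$ be the center of the unit cube.

**Lemma 4.** *Given $N$ and an integer $\Lambda$, one can compute nonsingular rational matrices $A,\tilde A$ and a rational $\varepsilon>0$, in time $\mathrm{poly}(N,\log\Lambda)$, with the following property. Let $H$ be any $\Lambda$-layered map with a zero $t^*$, $\|t^*\|\le\Lambda$, and put*
$$F(z)=\tilde A\,H(A(z-o)).$$

*(i) On the unit cube, $F'$ is totally positive and $\|F'\|\le1$.*

*(ii) Every $\varepsilon$-solution $z$ satisfies $\|A(z-o)-t^*\|\le1/8$.*

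*Proof.* The Vandermonde matrix $V=(i^j)_{i,j=1}^N$ is totally positive [18]. Its minors are integers, hence at least 1, and its entries are at most $N^N$. So there is $\xi=2^{-\mathrm{poly}(N)}$ such that $EV$ and $V^TE$ are totally positive whenever all entries of $E-I$ have absolute value at most $\xi$.

Choose an integer $\omega\ge\Lambda/\xi$, and let $D=\mathrm{diag}(\omega,\omega^2,\dots,\omega^N)$. Put $A=\alpha DV$, with $\alpha>0$ so large that $\|A^{-1}\|\Lambda\le1/4$.

This fixes the set of points $t=A(z-o)$ with $z$ in the cube. On this set, the entries of $U$ and $\Delta$ have a bound $\tilde\Lambda$ of polynomial bit length. Only now choose an integer $\tilde\omega\ge\tilde\Lambda/\xi$, and put $\tilde D=\mathrm{diag}(\tilde\omega,\dots,\tilde\omega^N)$ and $\tilde A=\tilde\alpha V^T\tilde D$, with $\tilde\alpha>0$. Then
$$F'=\alpha\tilde\alpha\cdot\big(V^T\,\tilde DU\tilde D^{-1}\big)\,\big(\tilde D\Delta D\big)\,\big(D^{-1}LD\,V\big).$$

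The off-diagonal entries of $\tilde DU\tilde D^{-1}$ are $U_{ij}\tilde\omega^{\,i-j}$ for $i<j$. Those of $D^{-1}LD$ are $L_{ij}\omega^{j-i}$ for $i>j$. All have absolute value at most $\xi$. The two outer factors are therefore totally positive, and the middle one is positive diagonal. By the Cauchy–Binet formula, $F'$ is totally positive. A small $\tilde\alpha$ ensures $\|F'\|\le1$, which proves (i).

The factorization also gives a bound $\Gamma$ of polynomial bit length for $\|F'(z)^{-1}\|$ on the cube. The zero $z^*=o+A^{-1}t^*$ of $F$ lies within $1/4$ of $o$.

Let $z$ be an $\varepsilon$-solution, and put
$$z'=\Pi(z-F(z)),\qquad e=F(z)-F(z')+z'-z .$$
Then $\|e\|\le2\varepsilon$, and $z'$ solves (1) exactly for the P-map $F+e$.

If $2\Gamma\varepsilon<1/4$, the equation $\dot\zeta=-F'(\zeta)^{-1}e$ with $\zeta(0)=z^*$ has a solution on $[0,1]$ that stays inside the cube. Its endpoint is a zero of $F+e$, and equals $z'$ by Fact 1. Hence $\|z-z^*\|\le(2\Gamma+1)\varepsilon$. A sufficiently small $\varepsilon$ gives (ii). □

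This already yields the query bound.

**Theorem 1.** *For every $N$ there are an $\varepsilon=2^{-\mathrm{poly}(N)}$ and a family of smooth 1-Lipschitz maps $F:[0,1]^N\to\mathbb R^N$ with totally positive Jacobians such that the following holds. Any randomized algorithm that finds an $\varepsilon$-solution with probability at least $1/2$ for every member makes, in the worst case, more than $(2^N-2)/(N+1)$ queries of the form $z\mapsto(F(z),F'(z))$.*

*Proof.* Take $d=N$, $b=1$, $R=2^{d+3}-1$ and $v_0=0$. Draw $v_1,\dots,v_T$ independently and uniformly from $\{0,\dots,R\}$. Apply Lemma 4 to $G$. The matrices $A,\tilde A$ do not depend on the labels, and every $\varepsilon$-solution reveals $v_T$ by rounding.

Let a *test* $(i,v)$ report whether $v=v_i$ and, if so and $i<T$, return $v_{i+1}$. We claim that $d+1$ tests suffice to compute $G(x)$ and $G'(x)$.

Testing the rounded registers in order yields all $i_k$ and $s_k$. It also yields the gradient of each score for its fixed index: the label is known if the score is positive, and otherwise the score is at a minimum. One more test, at $(p_d,v_{p_d})$, yields $v_{p_d+1}$ if $p_d<T$.

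Now evaluate (2) for $k=d,\dots,1$. If $\lambda_kw_k=0$, this smooth nonnegative function has zero gradient, so $\lambda_kw_kv_{i_k}$ vanishes to first order. Otherwise $i_1,\dots,i_k$ are locally constant. In this case $v_{i_k}$ is known from register $k$ if $s_k>0$, and from Lemma 3 (ii) if $s_k=0$. This proves the claim.

Suppose that at most $T-1$ tests are made, and treat the output as a final test at index $T$. Call a test *lucky* if it names some $v_i$, $i\ge1$, that has not been returned before. Without luck, each test advances along the line by at most one step, so the final test fails.

Given that no earlier test was lucky, a test is lucky with probability at most $1/(2^{d+3}-2^d)$. The success probability, averaged over the labels, is therefore at most $1/7$. □

### 3.3 A circuit for the map $G$

We return to an instance of LINE, so $R=1$. In a *smooth circuit* with input $x$, each gate is of one of two types:

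- a product of two affine forms in earlier gates;
- the function $B$ applied to an affine form in $x$ and earlier gates.

**Lemma 5.** *One can construct in polynomial time a smooth circuit that computes $x-G(x)$ on all of $\mathbb R^n$, with all gate values in $[0,1]$. Its wiring and coefficients do not depend on the choice of $B$.*

*Proof.* Write $W$ and $S$ with NAND gates, and replace $\mathrm{NAND}(y,y')$ by $1-yy'$. This gives circuits $\tilde W,\tilde S$ that keep values in $[0,1]$ and are correct on Boolean inputs.

Let $y^k_\ell=B(4x^k_\ell-4)$. This is the rounding of $x^k_\ell$ whenever that number is within $1/4$ of $0$ or $1$. For $k=1,\dots,d$, compute
$$\tilde s_k=Z\cdot\tilde W\big((\tilde\beta_1,\dots,\tilde\beta_{k-1},1,0,\dots,0),\,y^k\big)\prod_\ell\big(B(8x^k_\ell)+B(8x^k_\ell-8)\big),$$
$$\tilde\beta_k=1-B(\tilde s_k),\qquad \tilde w_k=\prod_{j<k}\psi_k(\tilde s_j),\qquad u_k=\tilde\beta_ky^k+(1-\tilde\beta_k)u_{k-1},$$
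where $u_0=v_0$. The gates store $\tilde s_k/Z$.

If no $j<k$ has $s_j\in(1,2)$, induction gives $\tilde\beta_j=\beta_j$ for $j<k$ and $\tilde s_k=s_k$. Indeed, the product over $\ell$ vanishes unless $y^k$ is the Boolean rounding of $x^k$. It follows that $\tilde w_k=w_k$ at every point, since the first $s_j\in(1,2)$ with $j<k$, if there is one, makes both sides zero.

For $k=d,\dots,1$, compute $\lambda_k$ from $x$ and the outputs already obtained. Put $\sigma_k=B(2M_k\tilde s_k)$, and output
$$\lambda_k\tilde w_k\Big((1-\sigma_k)\,y^k+\sigma_k\,\tilde S\big((\tilde\beta_1,\dots,\tilde\beta_d),u_d\big)\Big).$$
This is correct if $\lambda_kw_k=0$. Otherwise $\tilde s_k=s_k$, and we check both terms.

If $\sigma_k<1$, then $s_k>0$ and $y^k=v_{i_k}$. If $\sigma_k>0$, then $s_k<1/M_k$ and Lemma 3 (ii) applies. No score then lies in $(1,2)$, so $\tilde S$ is evaluated at $(p_d,v_{p_d})$ and returns $v_{i_k}$. Every term of positive weight thus equals $v_{i_k}$. □

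We will perturb this circuit twice, using the following estimate.

**Lemma 6.** *Let $g_i=f_i(x,g_1,\dots,g_{i-1})$, $i=1,\dots,m$, be a circuit with all values in $[-2,2]$. Suppose that the first and second partial derivatives of $f_i$ are bounded by $\Gamma\ge1$ on $\Omega_i=\mathbb R^n\times[-3,3]^{i-1}$, and put $Q=4\Gamma m$. Add to each $f_i$ a smooth function which, together with its first partial derivatives, is bounded on $\Omega_i$ by $\nu\le Q^{-2m}$. Then every gate value, and each of its partial derivatives with respect to $x$, changes by at most $\nu Q^{2m}$.*

*Proof.* By induction, the original derivatives of $g_i$ are at most $Q^i$, and its value changes by at most $\nu Q^i/4$. In particular, all arguments stay in $\Omega_i$. The partial derivatives of the $i$-th gate function, taken at the old and new arguments, also differ by at most $\nu Q^i/4$. By the chain rule and induction, the derivatives of $g_i$ change by at most
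$$(\nu Q^i/4)\,mQ^{i-1}+2\Gamma m\,\nu Q^{2i-2}\le\nu Q^{2i}.\qquad\square$$

We also need a way to move from $G'$ to a dominant diagonal while keeping the trailing minors positive. Let $\Lambda_0\ge1$ bound the entries of $G'$, and put
$$K_0=2^{n+1}n!\,\Lambda_0^n,\qquad K=\mathrm{diag}(K_0^{n-1},\dots,K_0,1).$$

**Lemma 7.** *There is a computable $\eta\in(0,2^{-d-2}]$ with $\log(1/\eta)=\mathrm{poly}(n,\log\Lambda_0)$ such that the following holds. Let $\gamma\ge0$, and let $E$ have entries of absolute value at most $\eta(1+\gamma)$. Then for every $x$,*
$$G'(x)+\gamma K+E=(1+\gamma)\,U\Delta L,$$
*where $\Delta$ is positive diagonal, $U$ and $L$ are unit upper and lower triangular, and the entries of $U,L,\Delta,\Delta^{-1}$ are bounded by $2^{\mathrm{poly}(n,\log\Lambda_0)}$.*

*Proof.* For $J=\{k,\dots,n\}$, we have
$$\det(G'+\gamma K)_J=\sum_{C\subseteq J}\gamma^{|C|}\Big(\prod_{i\in C}K_{ii}\Big)\det G'_{J\setminus C}.$$
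Among the sets $C$ of a given size, the initial segment of $J$ has the largest product, by a factor of at least $K_0$. Its minor is a trailing minor, and so equals 1. There are at most $2^n$ other sets, with minors at most $n!\Lambda_0^n$ in absolute value.

Hence the coefficient of each of $\gamma^0,\dots,\gamma^{|J|}$ is at least $1/2$. The matrix $(G'+\gamma K)/(1+\gamma)$ thus has trailing minors at least $2^{-n-1}$, and its entries are bounded by $K_0^n$.

For $\eta$ of the stated size, entrywise changes of at most $\eta$ leave these minors at least $2^{-n-2}$. The formulas for the factors as quotients of minors give the remaining bounds. □

### 3.4 A polynomial map

When gates become variables, the Jacobian has to be controlled even at points where these variables have wrong values. We achieve this with a term that grows with the squared errors of the gates. It vanishes on correct computations, and it dominates as soon as the errors are large enough to matter.

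**Lemma 8.** *Given an instance of* LINE, *one can compute in polynomial time an integer $\Lambda$ and a $\Lambda$-layered polynomial map $H$ of degree at most seven, in variables $t=(x,g)$, that has a zero with $\|t\|\le3$ and $\|x^d-v_T\|\le1/8$.*

*Proof.* **Rational gates.** For a power of two $P$, let $\hat B(t)=1/(1+(2t/3)^{2P})$. Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$, such that $\chi_1$ is 1 for $|t|\le1$ and 0 for $|t|\ge1.1$, while $\chi_2$ is 1 for $|t|\le1.9$ and 0 for $|t|\ge2$. We define $G$ using
$$B=\chi_1+(\chi_2-\chi_1)\hat B .$$
The first two derivatives of $B$ are $O(P^2)$. The difference $B-\hat B=\chi_1(1-\hat B)-(1-\chi_2)\hat B$ and its derivative are $2^{-\Omega(P)}$, uniformly on $\mathbb R$.

Replace $B$ by $\hat B$ in the circuit of Lemma 5. The logarithms of the factor $Q^{2m}$ in Lemma 6, and of $1/\eta$ in Lemma 7, are polynomial in the input length and $\log P$. For a polynomially bounded $P$, the outputs and their derivatives therefore change by at most $\eta/2$, and all values stay in $[-2,2]$.

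To evaluate $\hat B(t)$, start with $q=1/(1+(2t/3)^2)$ and apply $\log_2P$ times the map
$$q\mapsto\frac{2q^2}{1+(2q-1)^2},$$
which sends $1/(1+u)$ to $1/(1+u^2)$. We obtain a circuit with a polynomial number $m$ of gates, each of the form
$$g_i=\frac{a_ia_i'}{1+c_i^2}. \tag{3}$$
Here $a_i,a_i'$ are affine in earlier gates, and $c_i$ is affine in $x$ and earlier gates. On $\Omega_i$, the right-hand side has moderate first and second derivatives.

**The map.** From now on, $g_1,\dots,g_m$ are variables, and $g_{\rm out}$ is the vector of the $n$ output gates. With constants $\delta\in(0,1)$ and $\kappa>0$ to be chosen, put
$$\rho_i=g_i\Big(1+c_i^2+\delta\sum_{j\le i}g_j^2\Big)-a_ia_i',$$
$$H(x,g)=\Big(x-g_{\rm out}+\kappa\|\rho\|_2^2\,Kx,\ \ \rho\Big). \tag{4}$$
Each $\rho_i$ is cubic, so $H$ has degree at most seven.

The derivative $\pi_i=\partial\rho_i/\partial g_i$ is at least 1. For all $x$ and $e\in\mathbb R^m$, the system $\rho(x,g)=e$ thus has a unique solution $g=\hat g(x,e)$. It is obtained gate by gate and depends smoothly on $x$.

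**Small errors.** Let $\|e\|_2\le\delta$. For arguments in $\Omega_i$, the root $g_i$ of $\rho_i=e_i$ satisfies $|g_i|\le(|a_ia_i'|+1)/(1+c_i^2)$. By this bound and implicit differentiation, the root and its first partial derivatives have moderate bounds that do not depend on $\delta$. It differs from (3) by
$$\frac{e_i-\delta g_i\sum_{j\le i}g_j^2}{1+c_i^2}.$$
This difference and its first derivatives are at most $\delta$ times a moderate number independent of $\delta$. By Lemma 6, we can fix $\delta$, with $1/\delta$ moderate, so that for all $x$ and all $\|e\|_2\le\delta$,

$$x-\hat g_{\rm out}(x,e)\ \text{ is within $\eta$ of } G(x),\ \text{in each value and each first $x$-derivative.} \tag{5}$$

Moreover, $\|\hat g(x,e)\|\le3$. By Brouwer's theorem, $x\mapsto\hat g_{\rm out}(x,0)$ has a fixed point. It gives a zero of $H$ with $\|t\|\le3$ and $\|G(x)\|\le\eta$, and Lemma 3 (i) shows that $\|x^d-v_T\|\le1/8$.

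**Arbitrary errors.** Write $h_i=1+c_i^2+\sum_{j\le i}g_j^2$. At every point of $\mathbb R^{n+m}$, we have $\pi_i\ge\delta h_i$, and each partial derivative of $\rho_i$ is at most $h_i$ times a moderate number. Here we use $2|g_ic_i|\le g_i^2+c_i^2$, and the fact that $a_i,a_i'$ do not involve $x$.

Let $\pi=\mathrm{diag}(\pi_1,\dots,\pi_m)$, and let $\rho_x,\rho_g$ be the partial Jacobians of $\rho$. It follows that $\pi^{-1}\rho_x$ and the unit lower triangular matrix $\pi^{-1}\rho_g$ have moderate entries everywhere. The same then holds for $\rho_g^{-1}$ and for $\partial\hat g/\partial x=-\rho_g^{-1}\rho_x$. Let $\Theta$ bound the entries of the last matrix, and set
$$\kappa=\frac{\Theta+\Lambda_0+1}{\eta\,\delta^2}.$$

**The factorization.** Fix any point $(x,g)$, and put $e=\rho(x,g)$ and $\gamma=\kappa\|e\|_2^2$. The Schur complement $\Sigma$ of $\rho_g$ in $H'$ is the $x$-derivative of the first block of $H$ along the level set $\rho=e$. On this set $\gamma$ is constant, so
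$$\Sigma=I-\frac{\partial\hat g_{\rm out}}{\partial x}(x,e)+\gamma K=:G'(x)+\gamma K+E .$$
If $\|e\|_2\le\delta$, the entries of $E$ are bounded by $\eta$, according to (5). Otherwise they are bounded by $\Theta+\Lambda_0+1\le\eta\gamma$. In both cases, Lemma 7 gives $\Sigma=(1+\gamma)U\Delta L$.

With $C$ the $g$-derivative of the first block of $H$, we get
$$H'=\begin{pmatrix}U&C\rho_g^{-1}\\0&I\end{pmatrix}\begin{pmatrix}(1+\gamma)\Delta&0\\0&\pi\end{pmatrix}\begin{pmatrix}L&0\\\pi^{-1}\rho_x&\pi^{-1}\rho_g\end{pmatrix}.$$
The right factor and the inverse of the middle factor have moderate entries everywhere. Finally, $\gamma$ and the entries of $C$ and $\pi$ are polynomials in $t$ of degree at most six, with moderate coefficients. So $H$ is $\Lambda$-layered for a moderate $\Lambda\ge3$. □

## 4 Reduction from P-matrix Complementarity

For the converse, we follow a barrier path in exponentially many small steps. Its points may be irrational, whereas labels must be unique strings that can be verified exactly. We therefore follow the path of a piecewise linear interpolant.

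**Lemma 9.** *For every fixed $r$,* P-NCP$_r$ *reduces in polynomial time to* LINE.

*Proof.* Assume $\varepsilon\le1$. Let $\Lambda$ bound $\|F\|$ on the cube, and put $\mu=\varepsilon^2/2$. For $\theta\in[0,1]$ and $z$ in the open cube, define
$$\Phi_\theta(z)_i=\theta F_i(z)+\mu\Big(\frac1{1-z_i}-\frac1{z_i}\Big).$$
Expansion into principal minors shows that $\Phi_\theta'$ is a P-matrix with determinant at least $\mu^N$. By Fact 1, $\Phi_\theta$ has at most one zero.

Let $a$ be the largest power of two with $a\le1/(2+\Lambda/\mu)$, and put $C_j=[a/j,\,1-a/j]^N$. Every zero of $\Phi_\theta$ lies in $C_1$. On $C_4$, a moderate $\Gamma\ge1$ bounds $\|(\Phi_\theta')^{-1}\|$ and all second partial derivatives, for all $\theta$. Set
$$\varrho=\min\{a/8,\ 1/(4N^2\Gamma^2)\}.$$

Let $\hat\Phi_\theta$ interpolate $\Phi_\theta$ linearly on the standard (Kuhn) triangulation of $C_4$, whose mesh $h\le a/4$ is a power of two. It can be evaluated exactly in polynomial time. On each simplex, the columns of its Jacobian are difference quotients along grid edges. Hence $\hat\Phi_\theta-\Phi_\theta$ has both norm and Lipschitz constant at most $\xi=N^2\Gamma h$.

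Choose $h$ and $T=2^d-1$, with $1/h$ and $T$ moderate, such that $\xi\le\varepsilon/2$ and $\xi+\Lambda/T\le\varrho/(2\Gamma)$.

Let $\Psi$ be $\Phi_\theta$ or $\hat\Phi_\theta$, and let $z_0\in C_2$. On the ball of radius $\varrho$ around $z_0$, the map
$$z\mapsto z-\Phi_\theta'(z_0)^{-1}\Psi(z) \tag{6}$$
is $\frac12$-Lipschitz. Banach's theorem gives the following statement.

$(*)$ If $\|\Psi(z_0)\|\le\varrho/(2\Gamma)$, then $\Psi$ has exactly one zero in this ball.

The center $o$ is the zero of $\Phi_0$. By $(*)$ and induction, each $\Phi_{i/T}$ has a zero $z^{(i)}$, which lies in $C_1$. Again by $(*)$, the interpolant $\hat\Phi_{i/T}$ has exactly one zero $v_i$ within distance $\varrho$ of $z^{(i)}$.

This is its only zero in $C_2$. Indeed, any such zero $v$ has $\|\Phi_{i/T}(v)\|\le\xi$, so by $(*)$ it lies within $\varrho$ of $z^{(i)}$.

We use the $v_i$ as labels, with $v_0=o$. Each solves the linear system of a simplex containing it, and this system is nonsingular since $\Gamma\xi<1$. So $v_i$ is rational with a known polynomial bit length. We encode it in lowest terms, by a string of fixed length.

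The circuit $W$ checks the encoding, membership in $C_2$, and the equation $\hat\Phi_{i/T}(v)=0$.

For the circuit $S$, note that $\|\hat\Phi_{(i+1)/T}(v_i)\|\le\Lambda/T$. Iterating (6) from $z_0=v_i$ thus converges to a zero within $2\varrho$ of $C_1$, which must be $v_{i+1}$. Every iteration halves the error. Polynomially many iterations, with rounding to polynomial precision, suffice to recover $v_{i+1}$ exactly by continued fractions.

Finally, $z=v_T$ satisfies $\|\Phi_1(z)\|\le\varepsilon/2$. If $F_i(z)>\varepsilon$, then $\mu/z_i>\varepsilon/2$, so $z_i<\varepsilon$. Likewise, $F_i(z)<-\varepsilon$ implies $z_i>1-\varepsilon$. Hence $z$ is an $\varepsilon$-solution. □

Putting the reductions together gives the main result.

**Theorem 2.** *For every fixed $r\ge7$,* P-NCP$_r$ *is PromiseUEOPL-complete under deterministic polynomial-time reductions. It remains hard when the Jacobian is promised to be totally positive on the cube.*

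*Proof.* Membership follows from Lemmas 9 and 1.

For hardness, take an instance of LINE and apply Lemma 4 to the map $H$ of Lemma 8. The resulting map $F$ has degree at most seven, so its coefficients can be listed in polynomial time. Its Jacobian is totally positive on the cube. For every $\varepsilon$-solution $z$, register $d$ of $A(z-o)$ lies within $1/4$ of $v_T$, and rounding recovers that label. Lemma 1 completes the proof. □

Bitansky, Paneth and Rosen [17] showed that Sink-of-Verifiable-Line has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and one-way functions exist. Under the same assumption, P-NCP$_7$ has no polynomial-time algorithm either.

The reduction uses nonlinearity in an essential way. The term $\kappa\|\rho\|_2^2Kx$ in (4) lets the Jacobian detect an incorrect computation. An affine map has the same Jacobian everywhere, so a hardness proof for P-LCP would need a different mechanism.
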